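\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cited}[theorem]{Cited Result}
\newtheorem*{problem*}{Problem}
\newcommand{\fm}{\mathfrak m}\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}\newcommand{\fq}{\mathfrak q}
\newcommand{\fa}{\mathfrak a}\newcommand{\fr}{\mathfrak r}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Frac}{Frac}\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\hgt}{ht}\DeclareMathOperator{\soc}{soc}

\title{The Exact Gap between Weak Quasi-Completeness and Quasi-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ju et al.\ recently answered a question of D.~D.~Anderson by constructing a weakly quasi-complete Noetherian local ring that is not quasi-complete. In this paper we determine how far the implication can fail. We show that there are exactly two obstructions, both located at primes of height at most one, and that the earlier counterexamples rest on the first. Using the second, we construct counterexamples that are excellent Henselian domains, in every dimension at least two and every characteristic, and we determine all completions of excellent Henselian counterexamples. In the other direction, if a weakly quasi-complete ring contains $\mathbb Q$ or is Nagata, then its quotient by any ideal of height at least two is complete. This follows from a theorem on generic formal fibers of arbitrary dimension, which removes the Henselian and normality hypotheses from a theorem of Heinzer and Rotthaus and, in characteristic zero, the excellence hypothesis as well.
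\end{abstract}

\section{Introduction}

Chevalley \cite{Che} proved that a decreasing sequence of ideals in a complete local ring approaches its intersection in the adic topology. Local rings with this property are called quasi-complete. Those that have it for sequences with zero intersection are called weakly quasi-complete. Anderson asked in 2014 whether the two classes coincide \cite[Problem 8a]{CFFG}, and Ju et al.\ \cite{Ju} showed in 2026 that they do not.

However, that answer leaves the size of the gap undetermined. Both counterexamples in \cite{Ju} have a quotient domain that is not analytically irreducible. This cannot happen in an excellent Henselian ring, so one might expect a positive answer for that class. One might also expect that in higher dimension the failure can be placed at a quotient of any codimension.

We show that both expectations are wrong. We find a second obstruction to quasi-completeness and prove that there is no third. The second obstruction occurs in excellent Henselian domains, even when every prime ideal of the completion is extended, and we identify all complete local rings for which it does so.

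We further prove that weak quasi-completeness is rigid in codimension two. For rings containing $\mathbb Q$, and for Nagata rings, it forces every quotient of codimension at least two to be complete, whether or not the ring is quasi-complete.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the three main theorems and outlines their proofs. Section~\ref{sec:more} gives consequences and shows that the hypotheses are sharp, and Section~\ref{sec:concl} concludes. Full proofs are in Appendices~\ref{app:gap}--\ref{app:rigid}.

\section{Related Work}\label{sec:related}

\subsection{Counterexamples to Anderson's Problem}

The basic theory is due to Anderson \cite{And}, and Farley \cite{Far} characterized weakly quasi-complete domains by their generic formal fiber. The counterexample of \cite{Ju}, also presented in \cite{Jiang}, is a two-dimensional UFD with completion $\mathbb C[[x,y,z]]/(x^2-yz)$, obtained from a theorem of Jensen \cite{Jen}. An appendix of \cite{Ju} shows that Nagata's non-excellent ring $k^p[[x,y]][k]$ is another counterexample. Epstein and Shapiro \cite{ES} showed that if a reduced local ring has dimension one and every prime of its completion is extended, then every ideal is extended. Our examples show that this fails in each higher dimension.

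\subsection{Formal Fibers and Complete Quotients}

Matsumura \cite{Mat88} began the study of the dimension $\alpha(A)$ of the generic formal fiber of a local domain $A$. The result closest to our Theorem~\ref{thm:rigid} is due to Heinzer and Rotthaus \cite{HR}: if $A$ is an excellent normal Henselian local domain and $A/\fp$ is not complete for some prime $\fp$ of height at least two, then $\alpha(A)\ge1$. They suggested that a much stronger relation might hold between formal fibers and complete quotients of excellent Henselian rings. For such rings Theorem~\ref{thm:rigid} gives $\alpha(A)\ge\hgt\fp-1$. Loepp and Rotthaus \cite{LR} constructed excellent local domains all of whose proper quotients are complete.

Our constructions borrow three ideas. The transfinite choice of coset representatives follows Heitmann \cite{Hei}. The use of a compositum of smaller power series rings goes back to Abhyankar, Heinzer and Wiegand \cite{AHW}. Lemma~\ref{lem:sum} is an additive decomposition of the kind used in formal patching \cite{HH}.

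\section{Sharp Resolution of Anderson's Problem}\label{sec:main}

\subsection{The problem and the main theorems}

Local rings are Noetherian throughout. Let $(R,\fm)$ be local, with completion $\wh R$ and socle $\soc R=(0:\fm)$.
\begin{enumerate}
\item $R$ is \emph{quasi-complete} (QC) if, whenever $I_1\supseteq I_2\supseteq\cdots$ are ideals and $k\ge1$, some $I_s$ lies in $\bigcap_nI_n+\fm^k$.
\item $R$ is \emph{weakly quasi-complete} (WQC) if this holds whenever $\bigcap_nI_n=0$.
\end{enumerate}

\begin{problem*}[Anderson, {\cite[Problem 8a]{CFFG}}]
Is every WQC local ring QC?
\end{problem*}

The main theorem of \cite{Ju} says that the answer is no. Our first theorem says exactly when it is yes.

\begin{theorem}\label{thm:gap}
A WQC local ring $R$ is QC if and only if every prime $\fp$ of height at most one satisfies both of the following conditions.
\begin{enumerate}
\item[(a)] $R/\fp$ is analytically irreducible, that is, its completion is a domain.
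\item[(b)] $R/\fp$ is complete, or $\fp R_\fp$ is principal.
\end{enumerate}
\end{theorem}

The counterexamples in \cite{Ju} violate (a). The next theorem describes the excellent Henselian counterexamples, in which only (b) can fail.

\begin{theorem}\label{thm:exist}
For a complete local ring $T$ of any characteristic, the following are equivalent.
\begin{enumerate}
\item[(i)] $T$ is the completion of an excellent Henselian local ring $A$ that is WQC but not QC.
\item[(ii)] $T$ has a nonmaximal prime $P$ of height at most one such that $PT_P$ is not principal and $\soc T_Q$ has length at most one for every prime $Q\subseteq P$.
\end{enumerate}
In that case $A$ can be chosen so that every prime of $T$ is extended from $A$, and $A/\fp$ is WQC for every prime $\fp$.
\end{theorem}

For reduced $T$, condition (ii) says just that $T$ is singular at some nonmaximal prime of height one. It holds for $T=O[[x_1,\dots,x_{d-2},y^2,y^3]]$, where $O$ is any complete DVR and $d\ge2$. Hence there are excellent Henselian domains that are WQC but not QC in every dimension $d\geq 2$, in equal and in mixed characteristic.

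The third theorem controls the quotients of higher codimension, even when (a) and (b) fail. For a local domain $A$, recall that $\alpha(A)$ is the largest height of a prime of $\wh A$ lying over $(0)$. A WQC domain has $\alpha(A)=0$.

\begin{theorem}\label{thm:rigid}
Let $A$ be any local domain, let $\fp$ be a prime with $\hgt\fp\ge\alpha(A)+2$, and put $B=A/\fp$.
\begin{enumerate}
\item If $B$ has characteristic zero or is a Nagata ring, then $B$ is complete.
\item If $B$ has characteristic $p>0$, then there is a power $q$ of $p$ such that $x^q\in B$ for all $x\in\wh B$.
\end{enumerate}
\end{theorem}

\subsection{Overview of the mathematical proof}

A ring is WQC exactly when every nonzero ideal of its completion contains a nonzero element of the ring (Lemma~\ref{lem:meet}). Suppose that $y,z\in\fp$ are independent modulo $\fp^2R_\fp$, and that $c\in\wh{R/\fp}$ is not in $R/\fp$. Then the ideal generated by $y-cz$ shows that $R/\fp^2$ is not WQC. This is the source of (b).

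Here is the simplest domain exhibiting it. Let $V$ be an excellent Henselian DVR that is not complete, such as the Henselization of $\mathbb Z_{(p)}$ or of $k[x]_{(x)}$, and put
\[
A=V[[y^2,y^3]].
\]
This ring is excellent by Cited Result~\ref{cit:lift}. It is Henselian because it is complete along $\fp=(y^2,y^3)$ and $A/\fp=V$. Let $f\in\wh A$ be nonzero, with lowest coefficient $f_0\in\wh V$. A unit multiple of $f_0$ lies in $V$, and $\wh V=V+f_0\wh V$. So we can choose the coefficients of a unit $g\in\wh V[[y]]$ one at a time to achieve $fg\in V[[y]]$. Then $y^2gf$ is a nonzero element of $A\cap f\wh A$, so $A$ is WQC. But (b) fails at $\fp$.

For Theorem~\ref{thm:exist} we descend the completion of $T_P$ to a suitably dense subfield of its residue field, and take the preimage of the resulting subring in $T$. For Theorem~\ref{thm:rigid} we build a curve through the generic point of $\wh B$, one coefficient at a time. The bound on $\alpha(A)$ forces a nonzero element of $A$ to vanish on this curve. Its initial forms then bound the denominators of $\wh B$ over $B$, and this leads to completeness.

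\section{Consequences and Sharpness}\label{sec:more}

\subsection{Positive answers}

\begin{corollary}\label{cor:codim}
Let $R$ be a WQC local ring that contains $\mathbb Q$ or is Nagata. Then $R/I$ is complete for every ideal $I$ of height at least two. In particular, the condition defining quasi-completeness holds for every decreasing sequence whose intersection has height at least two.
\end{corollary}

\begin{proof}
For a prime $\fp\supseteq I$, choose a minimal prime $\fq\subseteq\fp$ with $\hgt(\fp/\fq)\ge2$. By Lemmas~\ref{lem:meet} and~\ref{lem:wqc} we have $\alpha(R/\fq)=0$, so $R/\fp$ is complete by Theorem~\ref{thm:rigid}. The module $R/I$ has a finite filtration with factors of this form, so it is complete. The last claim is Chevalley's theorem for $R/I$.
\end{proof}

Theorem~\ref{thm:gap} and Cited Result~\ref{cit:hensel} give the following at once. For normal domains it can also be deduced from \cite{HR}.

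\begin{corollary}\label{cor:R1}
A reduced excellent Henselian local ring that is regular in codimension one is QC as soon as it is WQC.
\end{corollary}

\subsection{Sharpness of the hypotheses}

\textbf{Characteristic.} Let $k$ be a field of characteristic $p$ with $[k:k^p]=\infty$. Nagata's ring $N=k^p[[x,y,z]][k]$ is regular local with completion $k[[x,y,z]]$ \cite[Appendix, (E3.1)]{Nag}. It contains every $p$-th power in its completion, so it is WQC and Henselian. The quotient $N/(y,z)$ is not complete, so $N/(y,z)^2$ is not WQC by Lemma~\ref{lem:wqc}. Thus Corollary~\ref{cor:codim} needs its hypothesis, and Corollary~\ref{cor:R1} needs excellence.

\textbf{Height.} Let $A=k[x]_{(x)}[[y_1,\dots,y_h]]$ with $h\ge1$. If $Q$ is a prime of $\wh A$ of height $h$, then either $Q$ contains all the $y_i$, or $\wh A/Q$ is finite over some $k[[y_i]]$. In both cases $Q\cap A\ne0$, so $\alpha(A)\le h-1$. The prime $(y_1,\dots,y_h)$ has height $h$, and its quotient is not complete. Hence $\alpha(A)+2$ cannot be lowered to $\alpha(A)+1$ in Theorem~\ref{thm:rigid}.

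\textbf{The other hypotheses.} Theorem~\ref{thm:exist} shows that Corollary~\ref{cor:R1} needs regularity in codimension one, and Proposition~\ref{prop:regular} shows that it needs the Henselian property. These two results also show that each of (a) and (b) can fail alone in an excellent domain.

\section{Conclusion}\label{sec:concl}

A WQC ring fails to be QC only through a prime of height at most one, at which it is either analytically reducible along the prime or singular with an incomplete quotient. The second kind of failure persists in excellent Henselian domains of every characteristic. For rings containing $\mathbb Q$ and for Nagata rings, no quotient of codimension at least two can witness a failure.

\appendix

\section{Mathematical Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\subsection*{Definitions and basic criteria}

An ideal $J$ of $\wh R$ is \emph{extended} if $J=(J\cap R)\wh R$. Faithful flatness gives $I\wh R\cap R=I$ for every ideal $I$ of $R$. In particular, a local domain $B$ satisfies
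\begin{equation}\label{eq:cap}
\wh B\cap\Frac B=B\qquad\text{inside }\wh B\otimes_B\Frac B.
\end{equation}

\begin{cited}[Chevalley {\cite[Lemma 7]{Che}}; Anderson \cite{And}]
Complete local rings are QC. A local ring is QC if and only if all of its quotients are WQC.
\end{cited}

The next lemma is essentially known, and its second sentence is Farley's criterion \cite[Proposition 1]{Far}.

\begin{lemma}\label{lem:meet}
A local ring $R$ is WQC if and only if every nonzero ideal of $\wh R$ has nonzero contraction to $R$. In particular, a local domain is WQC if and only if its completion is a domain with no nonzero prime lying over $(0)$.
\end{lemma}

\begin{proof}
Suppose $J\ne0$ and $J\cap R=0$. The ideals $I_n=(J+\fm^n\wh R)\cap R$ have zero intersection, and $I_n\wh R=J+\fm^n\wh R$. If $J\not\subseteq\fm^k\wh R$, then no $I_n$ lies in $\fm^k$, so $R$ is not WQC.

Conversely, assume that nonzero ideals have nonzero contraction, and let $I_n$ decrease with zero intersection. Then $\bigcap I_n\wh R$ contracts to zero, so it is zero. Chevalley's theorem gives $I_s\subseteq\fm^k\wh R\cap R=\fm^k$ for large $s$.

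For a domain, note that any ideal contracting to zero, including the zero ideal, lies in a prime contracting to zero.
\end{proof}

Thus if $R/\fp$ is WQC, then $\fp\wh R$ is the only prime of $\wh R$ over $\fp$.

\begin{lemma}\label{lem:wqc}
A local ring $R$ is WQC if and only if, for every associated prime $\fp$, the domain $R/\fp$ is WQC and either $R/\fp$ is complete or $\soc R_\fp$ has length one.
\end{lemma}

\begin{proof}
Write $T=\wh R$. For an associated prime $\fp$, put $B=R/\fp$ and $M=(0:_R\fp)$, and let $\mu\ge1$ be the length of $M_\fp=\soc R_\fp$.

Suppose $R$ is WQC. Elements of $M$ forming a basis of $M_\fp$ generate an ideal $N\cong B^\mu$. We have $NT\cong\wh B^\mu$ and $NT\cap R=N$. So every nonzero submodule of $\wh B^\mu$ contains a nonzero element of $B^\mu$. Applied to submodules of the first summand, this shows that $B$ is WQC. If $\mu\ge2$ and $c\in\wh B$, apply it to the submodule generated by $(1,c,0,\dots,0)$. We obtain $0\ne b\in B$ with $bc\in B$, so $c\in B$ by \eqref{eq:cap}. Hence $B$ is complete.

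Conversely, let $J$ be a nonzero ideal of $T$, and take $x\in J$ whose annihilator $Q$ is prime. By flatness, $\fp=Q\cap R$ is an associated prime of $R$. Hence $Q=\fp T$ and $x\in(0:_T\fp)=MT$. If $B$ is complete, then $MT=M$ and $x\in R$. Otherwise $\mu=1$. Choose $a\in M$ with annihilator $\fp$, and $b\in R\setminus\fp$ with $bM\subseteq Ra$. Then $0\ne bx=ya$ for some $y\in T\setminus\fp T$. Since $B$ is WQC, a multiple of $y$ is congruent modulo $\fp T$ to some $r\in R\setminus\fp$. Then $0\ne ra\in J\cap R$.
\end{proof}

\begin{lemma}\label{lem:qc}
A local ring $R$ is QC if and only if, for every prime $\fp$, the domain $R/\fp$ is WQC and either $R/\fp$ is complete or $\fp R_\fp$ is principal.
\end{lemma}

\begin{proof}
For necessity, apply Lemma~\ref{lem:wqc} to $R/\fp^2$, whose socle at $\fp$ contains $\fp R_\fp/\fp^2R_\fp$. For sufficiency, apply it to an arbitrary quotient of $R$. If $\fp R_\fp$ is principal, then $R_\fp$ is a principal ideal ring, so each of its quotients has a socle of length at most one.
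\end{proof}

\subsection*{Reduction to height at most one}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Necessity follows from Lemmas~\ref{lem:meet} and~\ref{lem:qc}. Assume (a) and (b). By Lemma~\ref{lem:qc}, it suffices to show that $R/\fp$ is WQC when $\hgt\fp\le1$ and complete when $\hgt\fp=2$, because every prime of larger height contains one of height two.

Minimal primes are covered by Lemma~\ref{lem:wqc}. Otherwise, choose a minimal prime $\fq\subseteq\fp$ with $\hgt(\fp/\fq)=\hgt\fp$. Put $A=R/\fq$ and $T=\wh A$, and write $\fp$ also for its image in $A$. Then $A$ is WQC and $T$ is a domain.

Let $\hgt\fp=1$. By (a), $\fp T$ is prime. Suppose that a strictly larger prime $Q$ lies over $\fp$, and take $0\ne a\in\fp$. Since $\hgt Q\ge2$, there are infinitely many primes of height one inside $Q$, and one of them, $Q'$, does not contain $a$. Then $0\ne Q'\cap A\subsetneq\fp$, which is impossible. So $A/\fp$ is WQC.

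Let $\hgt\fp=2$, and let $Q$ be a minimal prime of $\fp T$. Choose $y,z\in\fp$ forming a system of parameters of $A_\fp$, and hence of $T_Q$. Given $c\in T$, let $Q'\subseteq Q$ be a minimal prime of $y-cz$. Then $Q'\ne0$ and $z\notin Q'$, so $\fp'=Q'\cap A$ lies strictly between $0$ and $\fp$. It comes from a prime of $R$ of height one, so $Q'=\fp'T$ by the previous case. Therefore
\[
y\in(zT+\fp'T)\cap A=zA+\fp',
\]
say $y-az\in\fp'$ with $a\in A$. Now $(c-a)z\in Q'$, so $c-a\in Q'\subseteq Q$. Thus $A/\fp\to T/Q$ is an isomorphism, and $A/\fp$ is complete.
\end{proof}

\section{Mathematical Proof of Theorem~\ref{thm:exist}}\label{app:exist}

\subsection*{External results and necessity}

\begin{cited}[{\cite[18.9.2]{EGA}}]\label{cit:hensel}
An excellent Henselian local domain is analytically irreducible.
\end{cited}

\begin{cited}[Heitmann {\cite[Proposition 1]{Hei}}]\label{cit:heit}
Let $(T,\fm)$ be a complete local ring, and let $A$ be a subring whose only maximal ideal is $\fm\cap A$. Suppose that $A\to T/\fm^2$ is onto and that $IT\cap A=I$ for every finitely generated ideal $I$ of $A$. Then $A$ is Noetherian and $\wh A=T$.
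\end{cited}

\begin{cited}[Rotthaus \cite{Rot}; see also {\cite[Main Theorem 1]{KS}}]\label{cit:lift}
If a local ring $A$ is $I$-adically complete and $A/I$ is quasi-excellent, then $A$ is quasi-excellent.
\end{cited}

We also use that a local ring with geometrically regular formal fibers is quasi-excellent \cite[\S32]{Mat}. It is excellent if, in addition, its quotients by minimal primes are analytically irreducible \cite[Theorem 31.6]{Mat}.

If $\fp$ is a prime of $A$ and $P=\fp\wh A$ is prime, then $A_\fp\to\wh A_P$ is flat and its closed fiber is a field. So
\begin{equation}\label{eq:same}
A_\fp\text{ and }\wh A_P\text{ have the same dimension, embedding dimension and socle length.}
\end{equation}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
By Cited Result~\ref{cit:hensel}, every prime of $A$ extends to a prime of $T$. So (a) holds, and Theorem~\ref{thm:gap} gives a prime $\fp$ of height at most one at which (b) fails. Put $P=\fp T$. It is nonmaximal because $A/\fp$ is not complete. Each prime $Q\subsetneq P$ is minimal, so it equals $\fq T$ for a minimal prime $\fq\subseteq\fp$. For every prime $\fq\subseteq\fp$, the ring $A/\fq$ is not complete, so $\soc A_\fq$ has length at most one by Lemma~\ref{lem:wqc}. Now apply \eqref{eq:same}.
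\end{proof}

\subsection*{Construction of a dense subfield}

Let $C$ be a reduced complete local ring of positive dimension, with total quotient ring $L$. Call a subfield $K\subseteq L$ \emph{dense} if $L=K+cC$ for every nonzerodivisor $c\in C$.

\begin{lemma}\label{lem:dense}
Let $C$ be a complete local domain of positive dimension, and let $X$ be a countable subset of $L=\Frac C$. There is a dense subfield $K\ne L$ containing $X$ such that $L/K$ is separable and $K$ is algebraically closed in $L$.
\end{lemma}

\begin{proof}
The field $L$ is uncountable. Write $\Omega_L$ for its module of absolute differentials. A subfield $F$ has $L/F$ separable exactly when $\Omega_F\otimes_FL\to\Omega_L$ is injective \cite[Theorem 26.6]{Mat}.

\emph{Step 1: the case $\dim_L\Omega_L=|L|$.} This includes characteristic zero. Let $K_0\supseteq X$ be a countable elementary subfield of $L$. The extension $L/K_0$ is separable, since $p$-independence of a finite set is a first-order property. Fix $\omega\in L$ with $d\omega$ outside the span of $dK_0$.

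Index the cosets $\lambda+cC$, for $\lambda\in L$ and $0\ne c\in C$, by the ordinals $\xi<|L|$. Each coset generates $L$ as a field, so its differentials span $\Omega_L$. We may therefore choose $y_\xi$ in the $\xi$-th coset with $dy_\xi$ outside the span of $dK_0$, $d\omega$ and the earlier $dy_\eta$. Let $K_1$ be generated over $K_0$ by all the $y_\xi$. Then $K_1$ is dense, and $\Omega_{K_1}\otimes L\to\Omega_L$ is injective with image not containing $d\omega$. The algebraic closure $K$ of $K_1$ in $L$ is separable over $K_1$, so $\Omega_K=\Omega_{K_1}\otimes K$. Hence $L/K$ is separable and $\omega\notin K$.

\emph{Step 2: reduction in characteristic $p$.} The ring $C$ is finite over a subring $C'=k[[x_1,\dots,x_s]]$. Choose a basis $e_1=1,e_2,\dots,e_m\in C$ of $L$ over $L'=\Frac C'$. Suppose the lemma holds for $C'$. Let $K'\subset L'$ be a subfield given by it that contains the coordinates of all elements of $X$ and of all products $e_ie_j$. Then $K=\bigoplus K'e_i$ is a proper subfield with $L=K\otimes_{K'}L'$. Since $L'/K'$ is a regular field extension, so is $L/K$. The field $K$ is dense because every nonzero element of $C$ divides a nonzero element of $C'$. So we may assume $C=k[[x_1,\dots,x_s]]$.

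\emph{Step 3: the case $[k:k^p]=\infty$.} Choose $p$-independent $t_1,t_2,\ldots\in k$ and derivations $\partial_n$ of $k$ with $\partial_nt_m=\delta_{nm}$. Extend them coefficientwise to $C$, and then to $L$. The linear map
\[
\Omega_L\to L^{\mathbb N},\qquad df\mapsto(x_1^{-n}\partial_nf)_n,
\]
sends the differential of $\sum a_n^pt_nx_1^n$ to $(a_n^p)_n$. Its image thus contains $(k^p)^{\mathbb N}$. By the Erd\H os--Kaplansky theorem, this space has dimension $|k|^{\aleph_0}=|L|$ over $k^p$. Sequences that are independent over $k^p$ remain independent over $L$, so Step 1 applies.

\emph{Step 4: the case $[k:k^p]<\infty$.} Let $b=(b_1,\dots,b_n)$ consist of a $p$-basis of $k$ and the $x_i$. For a power $q$ of $p$, each $f\in L$ can be written uniquely as
\[
f=\sum_{\beta\in\{0,\dots,q-1\}^n}b^\beta f_\beta^q.
\]
Put $\Lambda_q(f)=(f_\beta)_\beta$. For a subfield $M$ containing $b$, the entries of $\Lambda_q(f)$ lie in $M$ exactly when $f$ lies in the field $M^q(b)$. Let $F$ be generated over $k(x_1,\dots,x_s)$ by all the $\Lambda_q(f)$ with $f\in X$. Then $X\subseteq F=F^q(b)$ for every $q$. Define
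\[
\tau_q(f)=\operatorname{trdeg}_FF(\Lambda_q(f)),\qquad K=\{f\in L:\tau_q(f)/q^n\to0\text{ as }q\to\infty\}.
\]
This set contains $F$. We verify its other properties in turn.

Let $f\in L$ be separably algebraic over $F(g_1,\dots,g_m)$, with $g_i\in K$. Put $M=F(\Lambda_q(g_1),\dots,\Lambda_q(g_m))$. Then $f\in F(g_1,\dots,g_m)(f^q)\subseteq M(f)^q(b)$, so $\tau_q(f)\le1+\sum\tau_q(g_i)$. Hence $K$ is a field and is separably closed in $L$. An entry $g$ of $\Lambda_p(f)$ has $\tau_q(g)\le\tau_{pq}(f)$, so $K=K^p(b)$. Thus $b$ is a $p$-basis of both $K$ and $L$. It follows that $L/K$ is separable, and so $K$ is algebraically closed in $L$.

Next let $0\ne c\in C$. For suitable $N_i\ge1$, the series $c$ is nonzero modulo the elements $\ell_i=x_i-x_s^{N_i}$, $i<s$. Weierstrass division gives
\[
C=k[[\ell_1,\dots,\ell_{s-1}]][x_s]+cC.
\]
Each $f\in k[[\ell_1,\dots,\ell_{s-1}]]$ is an $F$-linear combination of $q^{n-1}$ elements of $L^q$, so $\tau_q(f)\le q^{n-1}$ and $f\in K$. Hence $C\subseteq K+cC$ for all $c\ne0$. In particular, any nonzero $d\in C$ lies in $K+dx_1C$, so it has a unit multiple $d'\in K$. Then $d^{-1}C=d'^{-1}C\subseteq d'^{-1}(K+cd'C)=K+cC$. So $K$ is dense.

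Finally, $F\subseteq\Frac U$ for some $k$-subalgebra $U\subseteq C$ with a countable basis $u_1,u_2,\ldots$. Let $G_{q,m}$ be the set of $f\in C$ for which the products $u_i\,\mu(\Lambda_q(f))$ are linearly independent over $k$, where $i\le m$ and $\mu$ runs over the monomials of degree at most $m$. The map $\Lambda_q\colon C\to C^{q^n}$ is a homeomorphism for the adic topology. Linear independence of finitely many series is detected on a truncation, so $G_{q,m}$ is open. Every nonempty open subset of $C$ generates $L$ as a field, and $L$ has infinite transcendence degree over $k$. So every nonempty open subset of $C^{q^n}$ contains a tuple that is algebraically independent over $k(u_1,\dots,u_m)$. Hence $G_{q,m}$ is topologically dense. By Baire's theorem, some $f$ lies in all the $G_{q,m}$. It has $\tau_q(f)=q^n$ for all $q$, so $f\notin K$.
\end{proof}

\subsection*{Descent of a complete local ring to a subfield}

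\begin{lemma}\label{lem:descent}
Let $(S,\fn,L)$ be a complete local ring, and let $J_1,\dots,J_m$ be ideals of $S$. There is a countable subset $X\subseteq L$ with the following property. For every subfield $K$ of $L$ containing $X$, there is a complete local subring $(S_0,\fn_0,K)$ of $S$ such that $S$ is flat over $S_0$, $\fn_0S=\fn$, and $J_i=(J_i\cap S_0)S$ for all $i$.
\end{lemma}

\begin{proof}
Write $S=O[[Y_1,\dots,Y_e]]/(f_1,\dots,f_l)$. Here $O=L$ if $L$ has characteristic zero, and otherwise $O$ is a complete DVR with uniformizer $p$ and residue field $L$. Let $O_0\subseteq O$ be a countable elementary subring containing the coefficients of the $f_j$ and of lifts of generators of the $J_i$. Let $X$ be its image in $L$.

In characteristic zero, put $O_K=K$. Otherwise $O_0$ is a DVR with uniformizer $p$, and $X$ is an elementary subfield of $L$. So $L/X$ and $K/X$ are separable. Let $O_K\supseteq O_0$ be a complete DVR with uniformizer $p$ and residue field $K$ \cite[Theorem 29.1]{Mat}. It is $p$-adically formally smooth over $O_0$ \cite[Theorem 28.10]{Mat}. Hence $K\subseteq L$ lifts to an $O_0$-embedding $O_K\subseteq O$.

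In both cases $O_K[[Y]]\to O[[Y]]$ carries a regular system of parameters to a regular system of parameters, so it is faithfully flat. Take $S_0=O_K[[Y]]/(f_1,\dots,f_l)$.
\end{proof}

\subsection*{Construction of the local ring $A$}

We allow several primes here, for use in Proposition~\ref{prop:regular}. Let $(T,\fm)$ be a complete local ring, and let $P_1,\dots,P_m$ be pairwise incomparable nonmaximal primes. Put
\[
\fa=\bigcap_iP_i,\qquad C=T/\fa,\qquad S=\prod_i\wh{T_{P_i}},\qquad \fn=\fa S.
\]
Then $L=S/\fn$ is the total quotient ring of $C$, the natural map $\iota\colon T\to S$ is flat, and $\fm S=S$. Suppose that $(S_0,\fn_0,K)$ is a complete local subring of $S$ such that $S$ is flat over $S_0$, $\fn_0S=\fn$, and $K$ is dense in $L$. Define
\[
A=\iota^{-1}(S_0),\qquad\fp=\fa\cap A=\iota^{-1}(\fn_0).
\]

\begin{lemma}\label{lem:sum}
Let $M$ be a finite $S$-module. Let $M_T$ be a finite $T$-submodule and $M_0$ a finite $S_0$-submodule, each of which generates $M$ over $S$. Then $M=M_T+M_0$.
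\end{lemma}

\begin{proof}
The $L$-module $\fn^jM/\fn^{j+1}M$ is generated by the images $e_1,\dots,e_k$ of generators of $\fn_0^jM_0$. It is also generated by the image $\Gamma$ of $\fa^jM_T$. So there is a nonzerodivisor $c\in C$ with $ce_i\in\Gamma$ for all $i$. Since $Le_i=Ke_i+Cce_i$, we get
\[
\fn^jM=\fa^jM_T+\fn_0^jM_0+\fn^{j+1}M\qquad(j\ge0).
\]
Thus each $x\in M$ is an $\fn$-adic sum $\sum_j(t_j+s_j)$ with $t_j\in\fa^jM_T$ and $s_j\in\fn_0^jM_0$. The series $\sum t_j$ converges $\fa$-adically in $M_T$, and $\sum s_j$ converges $\fn_0$-adically in $M_0$. As $M$ is $\fn$-adically separated, the two limits add up to $x$.
\end{proof}

\begin{lemma}\label{lem:glue}
The ring $A$ has the following properties.
\begin{enumerate}
\item $A$ is a Noetherian local ring with completion $T$.
\item An ideal $J$ of $T$ is extended from $A$ whenever $JS=(JS\cap S_0)S$. If $JS=S$, then also $T=A+J$.
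\item $\fp T=\fa$, and $A$ is $\fp$-adically complete.
\item $A/\fp=K\cap C$, and its fraction field is $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $JS=S$, then Lemma~\ref{lem:sum} gives $S=\iota(J)+S_0$, so $T=A+J$. In particular, $A\to T/\fm^2$ is onto. If $a\in A\setminus\fm$, then $\iota(a)$ is a unit of $S$, so it is a unit of $S_0$, and $a^{-1}\in A$.

Let $I=(a_1,\dots,a_k)\subseteq A$, and let $a=\sum a_it_i\in A$ with $t\in T^k$. Since $S$ is faithfully flat over $S_0$, we can write $\iota(a)=\sum\iota(a_i)s_i$ with $s\in S_0^k$. So $\iota(t)-s$ lies in the module of $S$-relations among the $\iota(a_i)$. By flatness, this module is generated by the relations over $T$, and also by the relations over $S_0$. Lemma~\ref{lem:sum} gives a relation $t'\in T^k$ with $\iota(t-t')\in S_0^k$. Then $a=\sum a_i(t_i-t_i')\in I$. Now (1) follows from Cited Result~\ref{cit:heit}.

For (2), apply Lemma~\ref{lem:sum} to $M=JS$, $M_T=\iota(\fm J)$ and $M_0=JS\cap S_0$. It gives $J=(J\cap A)+\fm J$, so $J$ is extended by Nakayama's lemma.

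By (2) we have $\fp T=\fa$, and so $\fp^j=\fa^j\cap A$. A $\fp$-adic Cauchy sequence in $A$ converges $\fa$-adically to some $x\in T$, and its image converges in $S_0$. The two limits agree in $S$, so $x\in A$. This proves (3).

Lemma~\ref{lem:sum} gives $\fn=\iota(\fa)+\fn_0$. So every element of $T$ with residue in $K$ lies in $A+\fa$, and $A/\fp=K\cap C$. Fix a nonzerodivisor $x\in\fm C$. Any nonzerodivisor $c\in C$ lies in $K+cxC$, so it has a unit multiple in $K\cap C$. Hence each element of $K$ is a quotient of elements of $K\cap C$.
\end{proof}

\subsection*{Verification that $A$ is the desired counterexample}

\begin{proof}[Proof of (ii)$\Rightarrow$(i) and of the last assertion]
Take $m=1$ and $P_1=P$. Only finitely many primes $Q$ lie in $P$. Apply Lemma~\ref{lem:descent} to the corresponding ideals $QS$, and choose $K\supseteq X$ by Lemma~\ref{lem:dense}. This defines $S_0$ and $A$.

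By Lemma~\ref{lem:glue}(2), every prime $Q$ of $T$ is extended from $A$. Moreover, $A/(Q\cap A)=T/Q$ is complete if $Q\not\subseteq P$. By Lemma~\ref{lem:meet}, every quotient of $A$ by a prime is WQC. Condition (ii), together with \eqref{eq:same} and Lemma~\ref{lem:wqc}, now shows that $A$ is WQC. On the other hand, $A/\fp$ is not complete because $K\ne L$, and $\fp A_\fp$ is not principal by \eqref{eq:same}. So $A$ is not QC, by Lemma~\ref{lem:qc}.

The generic formal fiber of $A/\fp$ is the separable field extension $L$ of $K$. Its other formal fibers are trivial, because its other prime quotients are complete. So $A/\fp$ is quasi-excellent, and $A$ is quasi-excellent by Lemma~\ref{lem:glue}(3) and Cited Result~\ref{cit:lift}. All prime quotients of $A$ are analytically irreducible, so $A$ is excellent.

Finally, let $f\in A[Z]$ be monic with a simple root in the residue field. Lift it to a root $x\in T$, so that $f'(x)$ is a unit. The image of $x$ in $L$ is algebraic over $K$, so it is a simple root of $f$ in $K$. It lifts to a root in $S_0$, which equals $\iota(x)$ by uniqueness of lifts in $S$. Hence $x\in A$, and $A$ is Henselian.
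\end{proof}

\subsection*{A regular variant}

\begin{proposition}\label{prop:regular}
Let $k$ have characteristic zero, and let $d\ge2$. Then $T=k[[x_1,\dots,x_d]]$ is the completion of an excellent regular local ring that is WQC and violates condition (a).
\end{proposition}

\begin{proof}
Take $P_i=(x_i)$ for $i=1,2$. Then $L=L_1\times L_2$ and $S=L_1[[x_1]]\times L_2[[x_2]]$. Index the cosets $\lambda+cC$, with $c$ a nonzerodivisor, by the ordinals $\xi<|L|$. Such a coset contains $\lambda+cf(x_1+x_2)$ for all $f\in k[[Z]]$. Each component of this element depends injectively on $f$, and $|k[[Z]]|=|L|$ is uncountable. So we can choose $y_\xi$ in the $\xi$-th coset with each component transcendental over the field generated by the corresponding components of the earlier choices. The $y_\xi$ generate a dense subfield $K\subseteq L$. Put $S_0=K[[\tau]]$, where $\tau=(x_1,x_2)\in S$.

By Lemma~\ref{lem:glue}, both $P_i$ lie over $\fp\ne0$, and $\fp T=(x_1x_2)$. Every other nonzero prime of $T$ is extended from a prime of $A$ with complete quotient. So $A$ is regular and WQC, and (a) fails at $\fp$. Its formal fibers are reduced and zero-dimensional, in characteristic zero, so $A$ is excellent.
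\end{proof}

\section{Mathematical Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

\subsection*{Notation}

We may assume that $\fp$ is not maximal. Put $T=\wh A$ and $r=\hgt\fp-1$, so that $r>\alpha(A)$. Fix a minimal prime $Q$ of $\fp T$, and put
\[
K=\Frac B,\qquad C=T/Q,\qquad L=\Frac C.
\]
Let $p$ be the characteristic of $K$ if that is positive, and let $p=1$ otherwise.

\subsection*{Construction of a regular local model}

\begin{lemma}\label{lem:model}
There are a regular local ring $(S,\fn,L')$ with regular system of parameters $t,z_1,\dots,z_r$, a homomorphism $T\to S$, and an element $u\in\fp$, with the following properties.
\begin{enumerate}
\item $A\to S$ is injective, and $\fn$ contracts to $Q$.
\item $u$ is a unit multiple of $t^e$ in $S$, for some $e\ge1$.
\item Every prime of $S$ of height $r$ contains a nonzero element of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
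The ring $T_Q$ has dimension $r+1$. Let $(D,\fm_D)$ be its quotient by a minimal prime, chosen so that $\dim D=r+1$. Then $D$ is an excellent domain, and $A\subseteq D$ by flatness. Choose $u,y_1,\dots,y_r\in\fp$ forming a system of parameters of $A_\fp$, and hence of $D$. Put $D_1=D[y_1/u,\dots,y_r/u]$. By analytic independence of parameters \cite[Theorem 14.5]{Mat}, $D_1/\fm_DD_1$ is a polynomial ring in $r$ variables over $L$. Also, $\fm_DD_1$ is the radical of $uD_1$.

Let $D_2$ be the normalization of $D_1$, which is finite over $D_1$. Let $\fr$ be a prime of $D_2$ over $\fm_DD_1$. It is minimal over $u$, so $(D_2)_\fr$ is a DVR; let $t\in\fr$ be a uniformizer. The ring $D_2/\fr$ is an affine $L$-domain of dimension $r$. At a general closed point of $V(\fr)$, the ring $D_2/\fr$ is regular, $t$ generates $\fr$, and $u$ is a unit times $t^e$. Let $S$ be the local ring of $D_2$ at such a point.

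Properties (1) and (2) are clear. By the dimension inequality \cite[Theorem 15.5]{Mat}, a prime of $S$ of height $r$ contracts to a prime of $D$ of height at least $r$. Its contraction to $T$ then has height at least $r>\alpha(A)$. This gives (3).
\end{proof}

\subsection*{A uniform bound on denominators}

\begin{lemma}\label{lem:bound}
Let $v\colon L^\times\to\mathbb R$ be any function. There are a finite $B$-submodule $E\subseteq L$, an integer $M$ and a power $q$ of $p$ such that
\begin{equation}\label{eq:bound}
\text{for each $c\in C$ there is a nonzero $\gamma\in E$ with $v(\gamma)\le M$ and $\gamma c^q\in E$.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that no such triple $(E,M,q)$ exists. Use the notation of Lemma~\ref{lem:model}, let $\varepsilon\in L'$ be the residue of $u/t^e$, and fix a basis of $L'$ over $L$. Choose a sequence $(i_n,q_n)_{n\ge1}$ in which every pair $(i,q)$, with $1\le i\le r$ and $q$ a power of $p$, occurs infinitely often. Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis vectors.

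\emph{Step 1: choice of a curve.} We define $c_1,c_2,\ldots\in T$ recursively. Given $c_1,\dots,c_{n-1}$, put
\[
w=(w_1,\dots,w_r)=z-\sum_{m<n}c_mu^m\mathbf e_{i_m}.
\]
Then $t,w_1,\dots,w_r$ is a regular system of parameters of $S$. Give $t$ weight $1$ and each $w_i$ weight $en$. Let $F_n^j$ be the ideal generated by the monomials of weight at least $j$. The associated graded ring is a weighted polynomial ring $L'[t,W_1,\dots,W_r]$.

The image of the ideal $A\cap F_n^j$ in $F_n^j/F_n^{j+1}$ is a finite $A$-module killed by $\fp$. So the coefficients of the polynomials in these images, for $j\le en^2$, generate a finite $B$-module $E_n'\subseteq L'$. Let $E_n\subseteq L$ be the finite $B$-module generated by the coordinates, in the fixed basis, of the elements of
\[
E_n'+\sum_{\substack{1\le m\le n\\ m\ne0\text{ in }K}}(m\varepsilon^{nq_n})^{-1}E_n'.
\]
Choose $c_n\in T$ whose image $\bar c_n\in C$ violates \eqref{eq:bound} for the triple $(E_n,n,q_n)$.

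The series $\varphi=\sum_nc_nu^n\mathbf e_{i_n}$ converges in $T^r$. Put $y=z-\varphi$ and $\fa=(y_1,\dots,y_r)S$. Then $S/\fa$ is a DVR with uniformizer $t$. By Lemma~\ref{lem:model}(3), there is a nonzero $g\in A\cap\fa$.

\emph{Step 2: the initial forms of $g$.} Let $a\ge1$ satisfy $g\in\fa^a\setminus\fa^{a+1}$. Since $S/\fa$ is a DVR, we can write
\[
g\equiv t^bG(y)\pmod{\fa^{a+1}},
\]
where $b\ge0$ and $G\in S[Y_1,\dots,Y_r]$ is a form of degree $a$ with nonzero reduction $\overline G\in L'[Y]$. Pick a nonzero term $\gamma'Y^\beta$ of $\overline G$ and an index $i$ with $\beta_i\ge1$. Write $\beta_i=mq$, where $q$ is a power of $p$ and $m\ne0$ in $K$. Let $\gamma\in L$ be a nonzero coordinate of $\gamma'$. Choose
\[
n>\max\{a,b,v(\gamma)\}\qquad\text{with}\qquad(i_n,q_n)=(i,q).
\]

In the coordinates of stage $n$ we have $y\equiv w-c_nu^n\mathbf e_i\pmod{u^{n+1}}$. Hence $\fa\subseteq F_n^{en}$. Put $j=ena+b$. Then $j<en(a+1)\le en^2$, and so $\fa^{a+1}\subseteq F_n^{j+1}$. Therefore $g\in F_n^j$, and its image in $F_n^j/F_n^{j+1}$ is
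\[
t^b\,\overline G\bigl(W-\bar c_n\varepsilon^nt^{en}\mathbf e_i\bigr).
\]
Collect the terms in which $W_l$ has exponent $\beta_l$ for all $l\ne i$. Because $\overline G$ is homogeneous, their sum is
\[
\gamma't^b\bigl(W_i^q-(\bar c_n\varepsilon^nt^{en})^q\bigr)^m\prod_{l\ne i}W_l^{\beta_l}.
\]
Its first two coefficients show that $\gamma'$ and $m\varepsilon^{nq}\gamma'\bar c_n^{\,q}$ lie in $E_n'$. Since $m\le a<n$ and $\bar c_n\in L$, taking coordinates gives $\gamma\in E_n$ and $\gamma\bar c_n^{\,q}\in E_n$. As $v(\gamma)\le n$, this contradicts the choice of $c_n$.
\end{proof}

\subsection*{The generic formal fiber of $B$}

Valuations below are real-valued. We use two standard facts. Such a valuation extends to any field extension, and any local domain that is not a field is dominated by a DVR of its fraction field.

\begin{lemma}\label{lem:fiber}
The ring $F=\wh B\otimes_BK$ is Artinian local with residue field $L$, and $L^{q'}\subseteq K$ for some power $q'$ of $p$.
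\end{lemma}

\begin{proof}
Let $w$ be a valuation of $L$ that is nonnegative on $B$, and apply Lemma~\ref{lem:bound} with $v=w$. Since $w$ is bounded below on $E$, it is bounded below on $C$. Passing to powers shows that $w\ge0$ on $C$. If moreover $w>0$ on $\fm_B$, then, because $\fm_C=\fm_BC$,
\begin{equation}\label{eq:cont}
w\ge n\delta\ \text{ on }\fm_C^n,\qquad\text{for some }\delta>0\text{ and all }n.
\end{equation}

If some $c\in C$ were transcendental over $K$, there would be a valuation of $L$ trivial on $K$ and negative at $c$. We have just excluded this, so $L/K$ is algebraic. By \eqref{eq:bound}, $L^q$ lies in the finite extension $K(E)$ of $K$.

Let $w$ be a valuation of an algebraic closure $\overline K$ that dominates $B$, and let $\sigma\colon L\to\overline K$ be a $K$-embedding. Given $c\in C$, choose $b_n\in B$ with $c-b_n\in\fm_C^n$. Applying \eqref{eq:cont} to $w\circ\sigma$ shows that $\sigma(c)$ is the $w$-adic limit of the $b_n$. So $\sigma$ is unique, and $L/K$ is purely inseparable. Since $K(E)/K$ is finite, $L^{q'}\subseteq K$ for some $q'$.

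Now let $Q_1$ be any prime of $\wh B$ over $(0)$, and let $w_1$ be a discrete valuation dominating $\wh B/Q_1$. Extend its restriction to $K$ to a valuation $w$ of $L$. Write $x\in\wh B$ as a limit of elements $b_n\in B$. Then $x\in Q_1$ if and only if $w_1(b_n)\to\infty$. By \eqref{eq:cont}, $x$ maps to zero in $C$ if and only if $w(b_n)\to\infty$. These conditions are the same, so $Q_1$ is the kernel of $\wh B\to C$. Thus $F$ has exactly one prime, and its residue field is $L$.
\end{proof}

\subsection*{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
By flatness, $\wh B\subseteq F$.

\emph{Positive characteristic.} For $x\in\wh B$, Lemma~\ref{lem:fiber} shows that $x^{q'}$ is an element of $K$ plus an element of the nilpotent maximal ideal of $F$. A further power $q''$ of $p$, independent of $x$, gives $x^{q'q''}\in K\cap\wh B=B$. This proves (2). If $B$ is Nagata, then $F$ is geometrically reduced over $K$ \cite[7.6.4]{EGA}. So $F=L$ is both separable and purely inseparable over $K$. Hence $F=K$, and $\wh B=B$ by \eqref{eq:cap}.

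\emph{Characteristic zero.} Here $L=K$, and it remains to exclude nilpotents. Let $\rho\colon F\to K\subseteq F$ be the residue map, which is $K$-linear. Choose a system of parameters $x=x_1,x_2,\dots,x_s$ of $B$. By analytic independence, $x$ is not a unit of $\wh B[x_2/x,\dots,x_s/x]\subseteq F$. Let $\Lambda$ be the localization of this ring at a minimal prime of $x$.

Every element of $F$ is a unit or nilpotent, so $\Lambda\subseteq F$. The ring $\Lambda$ is local of dimension one, so $\Lambda[1/x]$ is Artinian. Nonzero elements of $B$ are nonzerodivisors in it, hence units, and so $\Lambda[1/x]=F$. Also $\fm_B^k\subseteq x\Lambda$ for some $k$.

For $\gamma\in K^\times$, let $v(\gamma)$ be the least $n\ge0$ with $x^n\gamma^{-1}\in\Lambda$. Apply Lemma~\ref{lem:bound} to this function, noting that $q=1$. For each $c\in\wh B$ it provides $\gamma$ with
\[
\rho(c)=\gamma^{-1}\cdot\gamma\rho(c)\in x^{-M}\Lambda E.
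\]
Since $E$ is finite over $B$, there is $N\ge0$ with $\rho(\wh B)\subseteq x^{-N}\Lambda$. The $B$-linear map $\mathrm{id}-\rho$ therefore sends $\wh B$ into $x^{-N}\Lambda$, and it vanishes on $B$. Because $\wh B=B+\fm_B^{kn}\wh B$, we obtain
\[
(\mathrm{id}-\rho)(\wh B)\subseteq\fm_B^{kn}x^{-N}\Lambda\subseteq x^{n-N}\Lambda\qquad\text{for every }n.
\]
By Krull's intersection theorem, $\mathrm{id}-\rho$ vanishes on $\wh B$. Hence $\wh B\subseteq K$, and $\wh B=B$ by \eqref{eq:cap}.
\end{proof}

\end{document}
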